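# Sinkhorn Geodesics are Singular in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein geodesics between densities consist of densities, and those between Gaussians consist of Gaussians. Entropic optimal transport (OT) has a closed form on Gaussians and its debiased barycenters preserve them, so one may expect the same of the geodesic distance induced by the Sinkhorn divergence. We prove that both properties fail for the quadratic cost, in every dimension and at every regularization strength. On any compact subset of $\mathbb R^d$, a Sinkhorn geodesic between two measures that are not translates of each other passes through measures carried by sets of Hausdorff dimension at most $d-1$, however smooth its endpoints are. This happens at a dense $G_\delta$ subset of the times at which its velocity is not that of a translation. On $\mathbb R^d$, no Gaussian path with non-constant covariance minimizes the energy, even locally. This settles negatively the question of whether Gaussians are geodesically convex.

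## 1 Introduction

Much of the use of OT rests on displacement interpolation. McCann [11] showed that it preserves absolute continuity and Gaussianity, and that entropy is convex along it. In computations, $W_2^2$ is often replaced by the Sinkhorn divergence $S_\sigma$ [3]. Its square root is not a distance, but its Hessian defines one, the geodesic Sinkhorn distance $\mathsf d_S$ of Lavenant et al. [8]. We ask whether McCann's properties survive this regularization.

**What the Gaussian closed form suggests.** Janati, Muzellec, Peyré and Cuturi [6] computed entropic OT between Gaussians, with the aim of providing a test case and a robust substitute for the Bures–Wasserstein metric. They also proved that the debiased barycenter of Gaussians, taken over all sub-Gaussian measures, is Gaussian. On compact spaces, $\mathsf d_S^2$ is the limit of the minimal chain energies $N\sum_i S_\sigma(\mu_i,\mu_{i+1})$ [9]. Optimizing one link of such a chain is a barycenter problem, so a Gaussian chain stays Gaussian when its links are optimized one at a time. This suggests that Sinkhorn geodesics are as regular as their Wasserstein counterparts.

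**Related work.** Geodesics exist on compact spaces, and translations are geodesics [8]. The restriction of the metric to Gaussians was computed in [8] for $d=1$ and by Brugnerotto, Lavenant and Zhang [2] in general. Whether Gaussians are geodesically convex is left open in [2, Remark 1.4], and [9] reports numerical evidence in favor for $d=1$. Saidi, Gunsilius and Mena [13] derive the geodesic equations without the positivity constraint, and give a numerical example suggesting that positive densities may stay positive.

We borrow the Hilbert-sphere coordinates of [3, 8]. That linear functionals generate rotations of this sphere was observed by Hardion and Lavenant [5]. Analytic optimality conditions are known to force discreteness in static convex problems, such as channel capacity [14] and rate–distortion [12]. Our problem is dynamic and non-convex, and only time integrals of its Lagrange multiplier are known to be analytic. Lemma 2 is in the spirit of the theory of regular measures [15], and the oscillating variation in Proposition 4 is in the spirit of Goh's conditions in singular control [4].

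**Contributions.**

- Theorem 1 shows that Sinkhorn geodesics become singular unless they are translations. It covers every dimension, every compact domain and every pair of endpoints, and assumes no regularity of the geodesic.
- Corollary 1 deduces that entropy is not semiconvex along Sinkhorn geodesics, although it is convex along their Gaussian restriction [2].
- Theorem 2 shows that every Gaussian path with non-constant covariance can be improved by a non-Gaussian one.

**Notations.** For a signed measure $\theta$, let $L\theta(z)=\int e^{z\cdot y}\,d\theta(y)$, $z\in\mathbb C^d$. The space $\mathcal H$ consists of the entire functions $F=\sum_a F_az^a$ with real coefficients and $\|F\|^2=\sum_a a!\,F_a^2<\infty$. Its reproducing kernel is $e^{x\cdot y}$, so
$$\langle F,L\theta\rangle=\int F\,d\theta,\qquad |F(z)|\le\|F\|e^{|z|^2/2}.$$
For a real polynomial $f$, the adjoint of multiplication by $f$ is $f^*=f(\nabla)$.

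A subset of $\mathbb C^d$ is *pluripolar* if some plurisubharmonic function $u\not\equiv-\infty$ equals $-\infty$ on it. We call a measure on $\mathbb R^d$ *thin* if it is carried by countably many compact pluripolar sets. Constants $c,C>0$ may change from line to line and never depend on the running parameters $n,h,r,z$.

## 2 Reminders on the Sinkhorn Geometry

**The Sinkhorn divergence.** As in [6], let
$$\mathrm{OT}_\sigma(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int|x-y|^2d\pi+2\sigma^2\,\mathrm{KL}(\pi\|\alpha\otimes\beta),$$
$$S_\sigma(\alpha,\beta)=\mathrm{OT}_\sigma(\alpha,\beta)-\tfrac12\mathrm{OT}_\sigma(\alpha,\alpha)-\tfrac12\mathrm{OT}_\sigma(\beta,\beta).$$
By rescaling space we take $\sigma=1$.

**Self-transport.** Let $X\subset\{|x|\le R\}$ be compact, with $R\ge1$. The optimal plan from $\mu\in\mathcal P(X)$ to itself has the form $e^{x\cdot y}d\nu(x)d\nu(y)$, where
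$$\mu=w\nu,\qquad w=L\nu,\qquad\|w\|=1 .$$
Every $\nu\ge0$ on $X$ with $\|L\nu\|=1$ arises in this way [8, Theorem 4.8]. Define $K_wF=L(F\nu/w)$, so that
$$\langle F,K_wF'\rangle=\int\frac{FF'}{w}\,d\nu .$$
The nonzero spectrum of $K_w$ is that of the Markov kernel $e^{x\cdot y}d\mu(y)/(w(x)w(y))$ on $L^2(\mu)$, and $K_ww=w$. The density of this kernel is bounded below. Hence $K_w^\circ=K_w-w\otimes w/\|w\|^2$ satisfies $0\le K_w^\circ\le q$, with $q<1$ depending only on $R$.

**The Sinkhorn distance.** For $v\perp w$, set
$$g_w(v)=\langle v,G_wv\rangle,\qquad G_w=(I+K_w^\circ)(I-K_w^\circ)^{-1}=2(I-K_w^\circ)^{-1}-I .\tag{1}$$
Then $\mathsf d_S(\mu_0,\mu_1)^2$ is the minimum of the *energy* $\int_0^1g_{w_t}(\dot w_t)\,dt$ over paths in $\mathcal P(X)$ joining $\mu_0$ to $\mu_1$ with $w\in H^1((0,1);\mathcal H)$. This is [9, (2.10) and Definition 2.9], whose variable $\beta$ equals $e^{-|x|^2/2}w$. Minimizers exist [8, Theorem 5.4] and are called *geodesics*. By reparametrization, $g_{w_t}(\dot w_t)$ is a.e. equal to a constant $\ell$ along a geodesic, so $t\mapsto w_t$ is Lipschitz.

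**Lemma 1.** *For a real polynomial $f$, let $\Lambda_f=f-f^*$. Then $\Lambda_fw=(I-K_w)(fw)$, and for $v\perp w$,*
$$g_w(v-\Lambda_fw)=g_w(v)-2\langle v,(f+f^*)w\rangle+\langle w,[f^*,f]w\rangle .\tag{2}$$
*If a path with mean $M_t$ is translated by $a_t\in\mathbb R^d$, its squared speed becomes*
$$g_w(\dot w+\Lambda_{\dot a\cdot x}w)=g_w(\dot w)+2\dot a\cdot\dot M+|\dot a|^2.$$

## 3 Sinkhorn Geodesics on Compact Sets

**Theorem 1.** *Let $d\ge1$ and $\sigma>0$, let $X\subset\mathbb R^d$ be compact, and let $(\mu_t)$ be a Sinkhorn geodesic in $\mathcal P(X)$. There is an open set $T\subset(0,1)$ with the following properties.*

1. *On every interval disjoint from $T$, the measures $\mu_t$ are translates of one another.*
2. *For every $t$ in a dense $G_\delta$ subset of $T$, the measure $\mu_t$ is thin. In particular, it is carried by a set of Hausdorff dimension at most $d-1$.*
3. *If the supports of the $\mu_t$ stay at a positive distance from $\partial X$, then $T$ is either empty or all of $(0,1)$.*

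**Corollary 1.** *If $\mu_1$ is not a translate of $\mu_0$, every geodesic between them is purely singular at uncountably many times. The entropy $\int\mu\log\mu$ is therefore infinite at interior times, even when both endpoints have smooth densities.*

**Remark 1.** Genericity in Theorem 1 is in the sense of Baire. We do not prove that $\mu_t$ is singular for Lebesgue-almost every $t\in T$.

The proof consists of Propositions 1–4 and Lemmas 2–3, which are proved in the appendix. It shows that a geodesic which fails to be thin too often does not feel the constraint $\mu_t\ge0$ on some time interval, and that it must then be a translation.

**The pressure.** Along a geodesic, define
$$v=\dot w,\qquad \zeta=(I-K_w^\circ)^{-1}v,\qquad f=\zeta/w,\qquad k=L(f\nu),\qquad m=G_wv,$$
$$b=L(f^2\nu)+\ell w,\qquad N=\zeta^2/w-b .$$
These satisfy
$$v=\zeta-k,\quad m=\zeta+k,\quad\langle m,w\rangle=0,\quad\langle m,v\rangle=\ell,\quad\int N\,d\nu=-\ell .\tag{3}$$
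The function $f_t$ plays the role of a velocity potential. It is meromorphic on $\mathbb C^d$, and it is affine for translations. The multiplier of the positivity constraint, integrated over $[s,t]$, is the *pressure*
$$p_{s,t}=\int_s^tN_\tau\,d\tau-(m_t-m_s),$$
a real-analytic function on $\mathbb R^d$.

**Proposition 1.** *The maps $t\mapsto v_t,\zeta_t,m_t$ are continuous in $\mathcal H$, and $p_{s,t}\ge0$ on $X$ for $s<t$. There is $c_0>0$ such that, whenever $0<t-s\le1/n!$,*
$$\sup_{x\in\mathbb R^d,\ |x|\le2R}|N_t(x)-N_s(x)|\le Ce^{-c_0n},\qquad\int p_{s,t}\,d\nu_s\le C(t-s)e^{-c_0n}.$$

**Measures that are not thin.** This last estimate is weaker than any Hölder bound. It is still usable, because a measure that is not thin controls polynomials on some ball with an arbitrarily small exponential loss.

**Lemma 2.** *Suppose $\nu\ge0$ on $X$ is not thin, and let $\delta>0$. There are an integer $M$ and a real ball $B\subset\{|x|<2R\}$, with rational center and radius, such that for every polynomial $P$,*
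$$\sup_B|P|\le Me^{\delta\deg P}\int|P|\,d\nu .\tag{4}$$

**Lemma 3.** *A compact pluripolar subset of $\mathbb R^d$ has Hausdorff dimension at most $d-1$.*

Fix $\delta=c_0/4$, and let $E_{B,M}$ be the set of times $t$ at which $\nu_t$ satisfies (4). It is closed, because $t\mapsto\nu_t$ is weakly continuous.

**Proposition 2.** *If $E_{B,M}$ contains an open interval $I$, then $p_{s,t}=0$ on $\mathbb R^d$ for all $s<t$ in $I$.*

**Rigidity without pressure.** The geodesic equation now extends to complex points, where it forces growth bounds.

**Proposition 3.** *Suppose the pressure vanishes on $I$, and let $I'$ be the open middle half of $I$. Uniformly in $s\in I'$:*

1. *$|f_s(z)|\le C(1+|z|)$ when $|\operatorname{Im}z|\le1/R$;*
2. *$|w_s^3\nabla f_s|(z)\le Ce^{3R|\operatorname{Re}z|}$ on $\mathbb C^d$;*
3. *$\big|\frac d{ds}\int y^a\,d\nu_s\big|\le C^{|a|+1}$ for every multi-index $a$.*

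The potential could still have poles at the zeros of $w_s$. If it did, a fast oscillation of the high moments of $\nu$ would lower the energy.

**Proposition 4.** *In the setting of Proposition 3, if $s\in I'$ and $\nu_s$ is not thin, then $f_s$ is entire, and in fact affine.*

**Proof of Theorem 1.** Let $T$ be the set of $t\in(0,1)$ for which $f_t$ is not affine. It is open by Proposition 1.

On an interval disjoint from $T$, we have $v_t=\Lambda_{c_t\cdot x}w_t$, where $c_t$ is the slope of $f_t$. By Lemma 1, translating the path by $-\int c_t\,dt$ makes it constant. This proves 1.

Let $D_{B,M}$ be the set of $t\in E_{B,M}\cap T$ at which $\nu_t$ is not thin. Suppose it is dense in some interval $I$. Then $I\subset E_{B,M}$, and Propositions 2 and 4 show that $f_s$ is affine at every $s\in D_{B,M}\cap I'$. This contradicts $s\in T$, so each $D_{B,M}$ is nowhere dense. By Lemma 2, these countably many sets contain all $t\in T$ at which $\nu_t$, or equivalently $\mu_t$, is not thin. Baire's theorem and Lemma 3 give 2.

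In case 3, small time-dependent translations are admissible competitors. Lemma 1 then shows that the mean has a constant velocity $c$, and that for all $c'\in\mathbb R^d$,
$$g_{w_t}(v_t-\Lambda_{c'\cdot x}w_t)=(\ell-|c|^2)+|c-c'|^2 .$$
Thus $f_t$ is affine if and only if $\ell=|c|^2$, a condition that does not depend on $t$. ∎

## 4 Sinkhorn Geodesics between Gaussians

The distance was constructed in [8] for compact spaces. On $\mathbb R^d$ we define the energy by the same formula (1). We will check that $\|K_w^\circ\|<1$ along all the paths we use.

**The Gaussian submanifold.** Let $A\succ0$ and $A^\sharp=(A^2+I/4)^{1/2}$. By [6, Theorem 1], the self-transport plan of $\mathcal N(0,A)$ is Gaussian with cross-covariance $A^\sharp-I/2$. Write $A=Q(I-Q^2)^{-1}$ with $0\prec Q\prec I$. The cross-covariance is then $QA$, and
$$\nu\propto\mathcal N(0,Q),\qquad w\propto e^{x^\top Qx/2}.$$
The associated Markov kernel is the Mehler kernel $x\mapsto\mathcal N(Qx,Q)$, so $\|K_w^\circ\|=\|Q\|<1$.

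Along a path $A_t$, define the symmetric matrix $S$ by $\dot A=A^\sharp S+SA^\sharp$, or equivalently $\dot Q=S-QSQ$. With $f=x^\top Sx/2$, direct computation gives
$$\dot w=\Lambda_fw,\qquad[f^*,f]=x^\top S^2\nabla+\tfrac12\operatorname{tr}S^2,\qquad g_w(\dot w)=\operatorname{tr}(S^2A^\sharp).$$
This is the Bures–Sinkhorn metric of [2].

**Theorem 2.** *Let $\mu_t=\mathcal N(a_t,A_t)$, $A_t\succ0$, be a geodesic of the metric restricted to Gaussians, with $A_t$ not constant. For every open time interval $J$, there is a path of smooth positive densities that agrees with $\mu_t$ outside $J$ and has strictly smaller energy. Its density with respect to $\mu_t$ can be taken uniformly as close to $1$ as desired.*

*Consequently, when $A_0\ne A_1$, no path of nondegenerate Gaussians from $\mathcal N(a_0,A_0)$ to $\mathcal N(a_1,A_1)$ minimizes the energy.*

**Remark 2.** The competitor in the proof is a ripple of large frequency $r$. Positivity limits its amplitude in $\mathcal H$ to order $e^{-cr^2}$, which may explain why the instability was not seen numerically.

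## Broader Impact

Gaussian formulas are widely used to test entropic OT methods. Our results show that they are not a reliable guide to the regularity of Sinkhorn geodesics. Numerical schemes and statistical analyses for $\mathsf d_S$ should allow for singular intermediate measures, even with smooth data.

## Appendix

### A.1 Classical results

**(F1) Extremal functions** [1; 7, Chapters 4–5]. Zero sets of nonzero entire functions are pluripolar. Let $Y$ be compact and not pluripolar. Its regularized Siciak extremal function $V$ is upper semicontinuous, vanishes at some point of $Y$, and satisfies $|P(z)|\le e^{V(z)\deg P}\sup_Y|P|$ for all polynomials $P$.

**(F2) Minimum modulus** [10, Lecture 11]. Let $u$ be entire on $\mathbb C$, with $|u(0)|\ge c$ and $|u(z)|\le Ce^{R|z|}$. For every $r\ge1$ there is $r'\in[r,2r]$ such that $|u|\ge e^{-C'r}$ on $|z|=r'$, where $C'$ depends only on $c,C,R$.

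**(F3) Krein's theorem** [10, Lecture 16]. Let $u$ be entire on $\mathbb C$, and a quotient of bounded holomorphic functions in each half-plane $\pm\operatorname{Re}z>0$. Then $u$ has exponential type, at most $\max\big(0,\limsup_{x\to\pm\infty}\log|u(x)|/|x|\big)$. Also, by Phragmén–Lindelöf, a function of exponential type zero that is bounded on $\mathbb R$ is constant.

**(F4) Slicing** [16, Theorems 8.13 and 10.10]. Let $Y\subset\mathbb R^d$, $d\ge2$, be compact with dimension greater than $d-1$. For almost every direction, a positive-measure set of lines in that direction meet $Y$ in sets of positive dimension.

### A.2 Proofs of technical results

Since $\|w\|=1$, the mass $\nu(X)$ lies in $[e^{-R^2/2},e^{R^2/2}]$. Moreover,
$$\operatorname{Re}w(z)\ge\cos(1)\,w(\operatorname{Re}z)\qquad\text{when }|\operatorname{Im}z|\le1/R .\tag{5}$$

Competitors will be paths of unnormalized measures $\nu_t\ge0$, to be divided by $\|L\nu_t\|$. Scaling $\nu$ does not change $K_w$ or $G_w$. If $\Pi$ is the orthogonal projection on $w^\perp$ and $v=\dot w$, the normalized path has squared speed
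$$\frac1{\|w\|^2}\Big(2\max_{Z\in\mathcal H}\Big\{2\langle\Pi v,Z\rangle-\|Z\|^2+\int\frac{Z^2}w\,d\nu\Big\}-\|\Pi v\|^2\Big)\ \le\ \frac{\langle v,G_wv\rangle}{\|w\|^2}.\tag{6}$$

**Proof of Lemma 1.** We have $K_w(fw)=L(f\nu)=f^*w$. Hence $\Lambda_fw=(I-K_w)(fw)$, and $G_w\Lambda_fw$ equals $(f+f^*)w$ up to a multiple of $w$. Expanding the square gives (2), because
$$\langle\Lambda_fw,(f+f^*)w\rangle=\|fw\|^2-\|f^*w\|^2=\langle w,[f^*,f]w\rangle.$$

The operators $F\mapsto e^{a\cdot x-|a|^2/2}F(x-a)$ form a commutative group of isometries of $\mathcal H$, generated by the $\Lambda_{a\cdot x}$. They carry the pair $(w,K_w)$ of $\mu$ to that of its translate by $a$. So the translated path has squared speed $g_w(\dot w+\Lambda_{\dot a\cdot x}w)$. Since $M=\langle w,\nabla w\rangle$, we have $\dot M=\langle\dot w,(x+\nabla)w\rangle$. Now apply (2) with $f=-\dot a\cdot x$, for which $[f^*,f]=|\dot a|^2$. ∎

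**Proof of Proposition 1.**

*A weak norm.* Let $U=\{|\operatorname{Re}z|<3R\sqrt d,\ |\operatorname{Im}z|<1/R\}$. Let $|\theta|_*$ be the supremum of $|\int\psi\,d\theta|$ over holomorphic $\psi$ on $U$ with $|\psi|\le1$. Consider nonnegative $\nu,\nu'$ on $X$ with $\|w\|,\|w'\|\in[1/2,2]$. By (5), $FF'/w$ is bounded on $U$ by $C\|F\|\|F'\|$. Therefore
$$\|w-w'\|+\|K_w^\circ-K_{w'}^\circ\|+\|G_w-G_{w'}\|\le C|\nu-\nu'|_* .\tag{7}$$

Truncating the Chebyshev expansion of $\psi$ on $[-R,R]^d$ at total degree $n$ leaves an error of at most $Ce^{-cn}$. The monomial coefficients of the truncation have total size at most $C^n$. Hence, for $n\ge1$,
$$|\nu-\nu'|_*\le Ce^{-cn}+C^n\max_{|a|\le n}\Big|\int y^a\,d(\nu-\nu')\Big| .\tag{8}$$
For an interval $I$, let
$$\omega_I(h)=h+\sup\{|\nu_t-\nu_s|_*:\ s,t\in I,\ |t-s|\le h\}.$$
The maximum in (8) is at most $\sqrt{n!}\,\|w-w'\|$, and $w_t$ is Lipschitz. So $\omega_{[0,1]}(1/n!)\le Ce^{-cn}$.

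*Continuity of the velocity.* Let $J=[s,s+h]\subset I$, and let $v_J$ be the mean of $v$ on $J$. Replace the geodesic on $J$ by the linear interpolation of $\nu_s$ and $\nu_{s+h}$. By (6) and (7), this competitor has energy at most
$$h\langle v_J,G_{w_s}v_J\rangle+Ch\,\omega_I(h).$$
The geodesic has energy at least $\int_J\langle v,G_{w_s}v\rangle-Ch\,\omega_I(h)$ on $J$. Since $G_{w_s}$ dominates the identity, minimality gives
$$\frac1h\int_J\|v-v_J\|^2\le C\omega_I(h).$$
Halving intervals repeatedly, as in Campanato's argument, we get at Lebesgue points $t\in J$
$$\|v_t-v_J\|\le C\sum_{j\ge0}\omega_I(2^{-j}h)^{1/2}.\tag{9}$$
For $h\le1/n!$, the right side is at most $C\sum_{i\ge n}(1+\log(i+1))e^{-ci/2}\le Ce^{-c'n}$. So $v$ has a continuous representative with this modulus, and (9) holds for all $t\in J$.

By (7), $\zeta$ and $m$ have the same modulus in $\mathcal H$. By (5), so does $f$, uniformly on $U$. It follows that $b$ and $N$ have it too, uniformly on real $|x|\le2R$.

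*Sign of the pressure.* Perturb $\nu$ by $\theta$ and $v$ by $u$ in the left side of (6), at a point where $\|w\|=1$ and $v\perp w$. The maximum there is attained at $Z=\zeta\perp w$, and the first variation of $\Pi v$ is $u$ up to a multiple of $w$. The first variation of the squared speed is thus
$$4\langle u,\zeta\rangle-2\langle u,v\rangle+2\int\Big(\frac{\zeta^2}w-L(f^2\nu)-\ell w\Big)d\theta=2\langle u,m\rangle+2\int N\,d\theta .$$
Take $\theta_t=\eta(t)\delta_x$, with $x\in X$ and $\eta\ge0$ smooth and compactly supported. Minimality gives $\int(\dot\eta\,m_t(x)+\eta N_t(x))\,dt\ge0$. Letting $\eta$ tend to the indicator of $[s,t]$ yields $p_{s,t}(x)\ge0$.

*Approximate complementarity.* By (3),
$$\langle m_t-m_s,w_s\rangle=\langle m_t,w_s-w_t\rangle=-\int_s^t\langle m_t,v_\tau\rangle\,d\tau.$$
Using the last two identities of (3),
$$\int p_{s,t}\,d\nu_s=\int_s^t\Big(\int(N_\tau-N_s)\,d\nu_s+\langle m_t-m_\tau,v_\tau\rangle\Big)d\tau .$$
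The moduli of $N$ and $m$ give the stated bound. ∎

**Proof of Lemma 2.** Enumerate the admissible balls as $B_1,B_2,\dots$ Since $\nu$ is not thin, $\int|P|\,d\nu>0$ for every $P\ne0$. If the lemma fails, there are polynomials $P_{ij}$, $i,j\ge1$, with
$$\int|P_{ij}|\,d\nu=1,\qquad\sup_{B_i}|P_{ij}|>j\,2^{i+j}e^{\delta\deg P_{ij}} .$$
The function $\Sigma=\sum_{i,j}2^{-i-j}|P_{ij}|$ is lower semicontinuous and $\nu$-integrable. So $\nu$ is carried by the compact sets $Y_M=\{x\in X:\Sigma(x)\le M\}$, and one of them is not pluripolar. By (F1), its extremal function is less than $\delta$ on some $B_i$. Then $\sup_{B_i}|P_{ij}|\le M2^{i+j}e^{\delta\deg P_{ij}}$, which is false for $j\ge M$. ∎

**Proof of Lemma 3.** We use induction on $d$. Polar subsets of $\mathbb C$ have dimension zero, which settles $d=1$. Let $Y\subset\{u=-\infty\}$ with $u$ plurisubharmonic, and fix a real direction $\theta$. Choose a complex translate of the complexified hyperplane $\theta^\perp$ on which $u\not\equiv-\infty$. Restricting $u$ to it shows that
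$$\{x\in\theta^\perp:\ u\equiv-\infty\text{ on }x+\mathbb C\theta\}$$
is pluripolar in dimension $d-1$. By induction and inner regularity, this set is Lebesgue-null. Every other line in direction $\theta$ meets $Y$ in a polar set, which has dimension zero. Now apply (F4). ∎

**Proof of Proposition 2.** Let $[s,s+h]\subset I$, with $1/(n+1)!\le h\le1/n!$ and $n$ large. The function
$$\Phi=w_s\Big(N_s-\frac{m_{s+h}-m_s}h\Big)=\zeta_s^2-w_sb_s-w_s\frac{m_{s+h}-m_s}h$$
is entire, and $|\Phi(z)|\le C(n+1)!\,e^{|z|^2}$. Let $P$ be its Taylor polynomial of degree $3n$. Cauchy's estimates at radius $\sqrt n$ give, for $|x|\le2R$,
$$|\Phi-P|\le C(n+1)!\,e^n(2R/\sqrt n)^{3n}\le Ce^{-c_0n}.$$
By Proposition 1, we deduce that $|P-w_sp_{s,s+h}/h|\le Ce^{-c_0n}$ on real $|x|\le2R$. Since the pressure is nonnegative on $X$, the same proposition gives $\int|P|\,d\nu_s\le Ce^{-c_0n}$. Then (4), with $\delta=c_0/4$, implies
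$$\sup_B|p_{s,s+h}|\le CMh\,e^{-c_0n/4}=o(h),$$
uniformly in $s$. Pressure is additive over adjacent intervals, so subdividing shows that $p_{s,t}=0$ on $B$ for all $s<t$ in $I$. By analyticity it vanishes on $\mathbb R^d$. ∎

**Proof of Proposition 3.**

*The equation at complex points.* Suppose $w_s(z)\ne0$. Join $0$ to $z$ by a path avoiding the zeros of $w_s$. On a connected neighborhood of this path, $w_t$ has no zeros for $t$ near $s$. The pressure over time intervals near $s$ is holomorphic there, and therefore vanishes. Thus $\partial_tm=N$ wherever $t\in I$ and $w_t(z)\neq0$.

Set $\phi=m/w=f+k/w$. Since $mv=\zeta^2-k^2$, we obtain
$$\partial_t\phi=\frac{k^2}{w^2}-\frac bw,\qquad\frac{\partial_tw}w=\phi-\frac{2k}w .\tag{10}$$

*Claim 1.* The functions $f_t$ are uniformly bounded on $X$. By (5), $k/w$ and $b/w$ are bounded on the tube $|\operatorname{Im}z|\le1/R$, and $\log w_t(z)=O(1+|z|)$ there. The first equation in (10) gives $\phi_t=\phi_s+O(1)$. Integrating the second over $I$ gives $\phi_s=O(1+|z|)$.

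*Claim 2.* For a suitable $C$, the quantity $\Omega(z)=Ce^{R|\operatorname{Re}z|}$ bounds $|w_t|$, $|\nabla w_t|$, $|k_t|$ and $|b_t|$ for all $t$. Fix $s\in I'$ and $z$ with $w_s(z)\ne0$, and let $\Theta=\Omega(z)/|w_s(z)|\ge1$. Let $t$ increase from $s$. As long as $|w_t(z)|\ge|w_s(z)|/2$, (10) gives
$$|\partial_t\phi|\le6\Theta^2,\qquad\partial_t\log|w_t(z)|\ge\operatorname{Re}\phi_s(z)-10\,\Theta^2 .$$
If the last expression is positive, then $|w_t(z)|$ increases, so these inequalities persist for a time $|I|/4$. But $|w_t(z)|\le\Theta|w_s(z)|$ at all times. Hence
$$\operatorname{Re}\phi_s(z)\le10\,\Theta^2+\frac{4\log\Theta}{|I|}.$$
Running time backwards bounds $-\operatorname{Re}\phi_s(z)$ in the same way. Therefore $|\operatorname{Re}f_s(z)|\le C\Theta^2$.

On the ball of radius $c/\Theta$ around $z$ we have $|w_s|\ge|w_s(z)|/2$, so $|\operatorname{Re}f_s|\le C\Theta^2$ on that whole ball. The gradient estimate for harmonic functions gives $|\nabla f_s(z)|\le C\Theta^3$. This is Claim 2, which extends to the zeros of $w_s$ because $w^3\nabla f=w(w\nabla\zeta-\zeta\nabla w)$ is entire.

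*Claim 3.* Restrict to the line $\mathbb C\theta$, where $\theta$ is a real unit vector, and apply (F2) to $w_s$. On the resulting circle $|z|=r'$, Claim 2 bounds the derivative of $f_s$ by $e^{Cr}$. Claim 1 bounds $f_s$ at the real points of this circle. Integrating along the circle gives $|f_s|\le e^{Cr}$ on it.

By the maximum principle, $v_s=f_sw_s-k_s$ is bounded by $e^{Cr}$ on the disc $|z|\le r$. Take $r=j$ in Cauchy's estimate. The homogeneous part of $v_s$ of degree $j$ is then at most $C^{j+1}/j!$ on the real unit ball. Its coefficients obey a bound of the same form. Since $\frac d{ds}\int y^a\,d\nu_s=\partial^av_s(0)$, Claim 3 follows. ∎

**Proof of Proposition 4.** Unsubscripted symbols refer to time $s$.

*Hölder regularity.* Insert Claim 3 of Proposition 3 in (8), with $n$ a small multiple of $\log(1/h)$. This gives $\omega_{I'}(h)\le Ch^c$. By (9), we also have $\|v_J-v\|\le Ch^c$ for $J=[s,s+h]\subset I'$.

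*An oscillating competitor.* Let $P$ be a real polynomial with $|P|\le1$ on $X$, orthogonal in $L^2(\nu)$ to all polynomials of degree less than $n$. Then
$$\|L(P\nu)\|^2=\sum_{j\ge n}\frac1{j!}\iint(x\cdot y)^jP(x)P(y)\,d\nu(x)\,d\nu(y)\le\frac{C^n}{n!}.$$
Take $n$ large and $h=(n!)^{-1/4}$, so that $\|L(P\nu)\|\le h^{3/2}$. Define
$$e=L(fP\nu),\qquad DF=L(FP\nu/w).$$
Then $D\zeta=e$, and $\|D\|,\|e\|\le C$.

Fix a nonzero $\eta\in C_c^\infty(0,1/2)$ with $|\eta'|+|\eta|\sup_X|f|\le1/2$. For $t=s+h\tau\in J$, set
$$\tilde\nu_t=(1-\tau)\nu+\tau\nu_{s+h}+\big(\eta'(\tau)-h\eta(\tau)f\big)P\nu .$$
These measures are nonnegative, and they agree with the geodesic at both ends of $J$. Write $\lambda=\eta'(\tau)$ and $\tilde w=L\tilde\nu_t$. Then $\tilde w=w+O(h)$ and
$$\tilde v:=\partial_t\tilde w=v_J+\frac{\eta''(\tau)}hL(P\nu)-\lambda e=v-\lambda e+O(h^c).$$
From the bilinear form defining $K$ and the bound on $\omega_{I'}$, we also have
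$$K^\circ_{\tilde w}=K^\circ_w+\lambda D+O(h^c)$$
in operator norm. Hence
$$(I-K_{\tilde w}^\circ)\zeta=v-\lambda e+O(h^c)=\tilde v+O(h^c).$$
Since $\|K^\circ_{\tilde w}\|\le q$, it follows that $(I-K_{\tilde w}^\circ)^{-1}\tilde v=\zeta+O(h^c)$. By (1) and (6), the competitor has squared speed at most
$$2\langle v-\lambda e,\zeta\rangle-\|v-\lambda e\|^2+Ch^c=\ell-2\lambda\langle e,k\rangle-\lambda^2\|e\|^2+Ch^c .$$
The term linear in $\lambda$ integrates to zero, and the geodesic has squared speed $\ell$. Minimality forces
$$\Big|\int fP\,d\nu\Big|=|e(0)|\le\|e\|\le C(n!)^{-c}.\tag{11}$$

*The potential is entire.* Expand $f=\sum_nP_n$ in $L^2(\nu)$, where $P_n$ has degree at most $n$ and is orthogonal to all lower degrees. By Lemma 2 and the elementary growth bound for polynomials outside a real ball,
$$\sup_{|z|\le r}|P_n(z)|\le(Cr)^{n+1}\|P_n\|_{L^2(\nu)}\qquad(r\ge1).$$
If $P_n\ne0$, apply (11) to $P=P_n/\sup_X|P_n|$. Since $\int fP_n\,d\nu=\|P_n\|_{L^2(\nu)}^2$, this gives
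$$\|P_n\|_{L^2(\nu)}\le C^{n+1}(n!)^{-c}.$$
So $\sum_nP_n$ converges locally uniformly to an entire function $F$. The entire function $\zeta-wF$ vanishes $\nu$-almost everywhere. Since $\nu$ is not thin, it vanishes identically, and $f=F$.

*The potential is affine.* For a real unit vector $\theta$, let $u(z)=\frac d{dz}f(z\theta)$. By Claim 2 of Proposition 3, both $w(z\theta)^3u(z)e^{\mp3Rz}$ and $w(z\theta)^3e^{\mp3Rz}$ are bounded on $\pm\operatorname{Re}z>0$. So $u$ is a quotient of bounded functions in each half-plane. By Claim 1 and Cauchy's estimate, $u$ grows at most linearly on $\mathbb R$. By (F3), it has exponential type zero.

Then $(f(z\theta)-f(0))/z$ has type zero and is bounded on $\mathbb R$, so it is constant. As $\theta$ is arbitrary, $f(x)=f(0)+\nabla f(0)\cdot x$. ∎

### A.3 Proof of Theorem 2

Our competitor for the centered path will consist of even measures. By Lemma 1, restoring the means adds $\int|\dot a_t|^2dt$ to both energies. We therefore assume $a_t=0$. A non-constant geodesic has $S_t\ne0$ at all times.

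**Completing the square.** The momentum conjugate to $A$ is $S$, and the Hamiltonian is $\operatorname{tr}(S^2A^\sharp)$. In an eigenbasis of $Q$, with eigenvalues $q_i$, Hamilton's equation reads
$$\dot S_{ij}=-\frac{A_{ii}+A_{jj}}{A^\sharp_{ii}+A^\sharp_{jj}}(S^2)_{ij}=-\frac{q_i+q_j}{1+q_iq_j}(S^2)_{ij}.\tag{12}$$
Equivalently, $\dot S+Q\dot SQ+S^2Q+QS^2=0$. This says that the symmetric operator $\dot f+\dot f^*+[f^*,f]$ maps $w_t$ to a scalar multiple $\kappa_tw_t$. Let
$$\mathcal O_t=\dot f+\dot f^*+[f^*,f]-\kappa_t,\qquad\text{so that }\mathcal O_tw_t=0.$$
Consider a path $\tilde w_t$ with the same endpoints as $w_t$. Apply (2) to both paths and integrate by parts in time. The difference of their energies is
$$\int_0^1\Big(g_{\tilde w}\big(\partial_t\tilde w-\Lambda_f\tilde w\big)-\langle\tilde w,\mathcal O_t\tilde w\rangle\Big)dt .\tag{13}$$
Below, $\tilde w_t$ is a finite combination of functions $w_te^{i\xi_t\cdot x}$ with smooth parameters. These lie in the complexification of $\mathcal H$ together with their polynomial multiples, which justifies the computation.

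**A transported ripple.** Let $\dot\xi=-QS\xi$ and $\dot\gamma=\tfrac12(\xi^\top S\xi)\gamma$, with $\xi\ne0$ and $\gamma>0$. Direct differentiation shows that
$$u_t=\gamma_t\,w_t\cos(\xi_t\cdot x)$$
solves $\dot u=\Lambda_fu$. Since $\Lambda_f$ is antisymmetric, $\|u_t\|$ and $\langle u_t,w_t\rangle$ are constant. So the normalized component $\hat u_t$ of $u_t$ orthogonal to $w_t$ solves the same equation.

Extend $\langle\cdot,\cdot\rangle$ bilinearly, and put $\Gamma=(I-Q^2)^{-1}=I+QA$. The moment generating function of the Gaussian self-transport plan gives, for $y,z\in\mathbb C^d$,
$$\langle we^{y\cdot x},we^{z\cdot x}\rangle=\exp\big(y^\top\Gamma z+\tfrac12y^\top Ay+\tfrac12z^\top Az\big).$$
Moreover,
$$\mathcal O(we^{z\cdot x})=\big(z^\top(S^2+\dot SQ)x+\tfrac12z^\top\dot Sz\big)we^{z\cdot x}.$$
Pairing with $we^{y\cdot x}$ replaces the factor $x$ by $\Gamma y+Az$. The terms quadratic in $z$ cancel, as one sees by taking $y=0$ and using $\mathcal Ow=0$. Thus
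$$\langle we^{y\cdot x},\mathcal O(we^{z\cdot x})\rangle=z^\top Hy\;\langle we^{y\cdot x},we^{z\cdot x}\rangle,\qquad H=(S^2+\dot SQ)\Gamma .$$
Summing over $y,z\in\{\pm i\xi\}$ yields
$$\frac{\langle u,\mathcal Ou\rangle}{\|u\|^2}=\xi^\top H\xi\;\tanh(\xi^\top\Gamma\xi).$$

By (12), $H_{ij}=(S^2)_{ij}/(1+q_iq_j)$, so $\operatorname{tr}H>0$. Choose a solution $\xi_t$ and a compact interval $J'\subset J$ of positive length on which $\xi_t^\top H_t\xi_t>0$. Now replace $\xi_t$ by $r\xi_t$, with $r\ge1$. Because $\mathcal Ow=0$, removing the component of $u$ along $w$ can only increase this positive quotient. Hence
$$\langle\hat u_t,\mathcal O_t\hat u_t\rangle\ge cr^2\quad\text{on }J',$$
with $c$ independent of $r$.

**The competitor.** Fix a nonzero smooth $\eta$ supported in $J'$, and let
$$\tilde w_t=\cos(\varepsilon\eta(t))\,w_t+\sin(\varepsilon\eta(t))\,\hat u_t .$$
This is a unit vector. We have the identity
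$$w\cos(\xi\cdot x)=e^{\xi^\top Q^{-1}\xi/2}\,L\big(\cos(\xi^\top Q^{-1}y)\,\nu\big).$$
For fixed $r$, it shows that $\tilde w_t=L\tilde\nu_t$, where $\tilde\nu_t=(1+O(\varepsilon))\nu_t$ uniformly in space and time. For small $\varepsilon$, the measure $\tilde\mu_t=\tilde w_t\tilde\nu_t$ is therefore an even, smooth, positive probability density equal to $(1+O(\varepsilon))\mu_t$.

The quadratic forms of $K_{\tilde w}$ and $K_w$ also agree up to a factor $1+O(\varepsilon)$. So for small $\varepsilon$ we have $\|K_{\tilde w}^\circ\|\le(1+\max_t\|Q_t\|)/2$, and hence $\|G_{\tilde w}\|\le C_1$ with $C_1$ independent of $r$.

Finally,
$$\|\partial_t\tilde w-\Lambda_f\tilde w\|=\varepsilon|\dot\eta|,\qquad\langle\tilde w,\mathcal O\tilde w\rangle\ge cr^2\sin^2(\varepsilon\eta).$$
So (13) is at most
$$\varepsilon^2\Big(C_1\int\dot\eta^2-cr^2\int\eta^2\Big)+o(\varepsilon^2).$$
This is negative if we take first $r$ large and then $\varepsilon$ small.

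For the last assertion, a Gaussian path that minimized among all paths would minimize among Gaussian paths. It would then be a geodesic of the restricted metric, and the construction above would lower its energy. ∎
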